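\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{stat}{Statement}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{exam}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\sign}{\operatorname{\mathsf{sign}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A direct proof of Ruppert--Polyak asymptotic normality\\ for the Stochastic Order Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic order oracle reveals only which of two noisy function values is larger. Smirnov et al.\ stated a central limit theorem for the averaged iterates of a method that uses this oracle, and derived it from the Polyak--Juditsky theorem. We give a short, self-contained proof that reduces the result to the central limit theorem for i.i.d.\ vectors and needs no additional hypothesis on the noise. The statement itself needs correction. The printed covariance is that of normalized stochastic gradient descent, and for the order oracle it must be multiplied by an explicit factor depending on the dimension. We prove both formulas at once. We also state three conditions that the original argument uses tacitly, and show that none of them can be omitted.
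\end{abstract}

\section{Introduction}

In many optimization problems, notably those driven by human preferences, two candidates can be compared although neither can be assigned a value. Lobanov, Gasnikov and Krasnov~\cite{lobanov} model this situation by a stochastic order oracle for the problem
$$
\min_{x\in\mathbb{R}^d}\left\{f(x)=\E_\xi f(x,\xi)\right\}.
$$
Their method draws a random direction, makes one comparison along it, and moves to the preferred side. Smirnov et al.~\cite{smirnov} apply Ruppert--Polyak averaging to this method. Their main theorem asserts that, for smooth strongly convex $f$ and spherically symmetric gradient noise, the averaged error $\sqrt n(\overline x_n-x^*)$ is asymptotically normal with covariance
\begin{equation}\label{V}
V=\frac{d}{(d-1)^2\alpha^2}\,\nabla^2f(x^*)^{-2},\qquad \alpha=\E\|\xi\|^{-1}.
\end{equation}
This paper gives a simpler proof of that theorem, with the corrections needed to make it true.

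\subsection{Our Contribution}
\begin{itemize}
\item We prove asymptotic normality by summing the steps of the algorithm. No theorem on stochastic approximation is invoked. The proof needs no almost sure convergence, stopping times, products of matrices or martingale central limit theorem. The mean step is differentiated only once, at a single point.
\item We assume of the noise only spherical symmetry and $\alpha<\infty$. The proof in~\cite{smirnov} relies on a power bound for the nonlinear part of the mean step, which can fail under these hypotheses. We use instead that this part is an odd function.
\item We show that the theorem cannot be proved exactly as printed. Formula~\eqref{V} holds for normalized stochastic gradient descent, while the order oracle has a strictly larger covariance. In addition, Assumption~\ref{as3} below, which the proof in~\cite{smirnov} uses, has to be stated.
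\end{itemize}

\subsection{Paper Organization}
Section~\ref{results} presents the algorithms, the theorem and the lemma behind it. Section~\ref{examples} gives examples that justify the corrections; they play no part in the proof. All proofs are in Appendix~\ref{proofs}.

\subsection{Main assumptions and notations}

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The letters $K$ and $\delta$ stand for positive constants, large and small respectively. They may change from line to line but never depend on an iteration index. As formula~\eqref{V} requires, $d\ge2$. The vector $\e$ is uniform on the unit sphere, and $\zeta$ has the law of one of its coordinates. Thus $\zeta$ has density proportional to $(1-t^2)^{(d-3)/2}$ on $(-1,1)$. We put $\kappa=\E|\zeta|\le d^{-1/2}$; this number is written $c/\sqrt d$ in~\cite{lobanov,smirnov}.

The next two assumptions are those of~\cite{smirnov}, except that the noise need not be bounded.

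\begin{assum}\label{as1}
The function $f$ is of class $C^2$, and $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$. Its minimizer is $x^*$, and $H=\nabla^2f(x^*)$.
\end{assum}

\begin{assum}\label{as2}
The noise is additive in the gradient: $f(x,\xi)=f(x)+\ip{\xi}{x}$. The vectors $\xi_k$ are independent copies of a spherically symmetric $\xi$ with $\alpha=\E\|\xi\|^{-1}<\infty$.
\end{assum}

\subsection{Related Works}

Averaging goes back to Ruppert~\cite{ruppert} and to Polyak and Juditsky~\cite{pj}. The closest work to ours is~\cite{smirnov}, whose proof consists in checking the hypotheses of~\cite[Theorem 2]{pj}. We know of no other proof for this oracle. The last iterate is treated in~\cite{lobanov}, and the identity~\eqref{mean} below comes from Saha, Koren and Mansour~\cite{saha}. The revised version of~\cite{lobanov} uses shrinking comparison radii and bounds the probability of a wrong sign. We follow it on both points.

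Similar recursions occur in adaptive filtering, where Yin, Krishnamurthy and Ion~\cite{yin} study averaged sign algorithms, and in the estimation of the geometric median. For the latter, Cardot, C\'enac and Zitt~\cite{cardot} prove asymptotic normality under an inverse second moment condition. Chen et al.~\cite{chen} show how random search directions enter the covariance of averaged Kiefer--Wolfowitz methods.

Several of our tools are borrowed. Summation by parts is a standard way to analyse averaging; see Bach and Moulines~\cite{bm} and, for a recent use with quadratic objectives, Suvorikova et al.~\cite{suvorikova}. Our Lyapunov function, a power times an exponential, is a simple version of the one used by Gadat and Panloup~\cite{gadat}. The treatment of the odd remainder combines antithetic variables~\cite{hm} with a variance estimate of the kind used for mixingales~\cite{mcleish}. We have not seen this combination used to remove the power bound on the remainder.

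\section{Algorithm and Convergence Results}\label{results}

\subsection{Stochastic Order Oracle}

The oracle returns $\phi(x,y,\xi)=\sign[f(x,\xi)-f(y,\xi)]$. Starting from a fixed point $x_1$, the method of~\cite{lobanov} sets
\begin{equation}\label{order}
x_{k+1}=x_k-\eta_k\,\phi(x_k+\gamma_k\e_k,\,x_k-\gamma_k\e_k,\,\xi_k)\,\e_k,\qquad \eta_k=\eta k^{-\theta}.
\end{equation}
Here the $\e_k$ are independent copies of $\e$, independent of the noise. We allow $\gamma_k=0$, by which we mean that the answer is $\sign\ip{\nabla f(x_k)+\xi_k}{\e_k}$. This is the answer analysed in~\cite{smirnov}. For quadratic $f$ it is the actual answer for every $\gamma_k>0$.

For $z\ne0$ we have
\begin{equation}\label{mean}
\varphi(z):=\E\big[\sign\ip{z}{\e}\,\e\big]=\kappa\frac{z}{\|z\|},
\end{equation}
because the component along $z$ is $\E|\zeta|$ and the others vanish by symmetry. Put $\varphi(0)=0$. Averaging out the direction therefore leads to normalized stochastic gradient descent,
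\begin{equation}\label{nsgd}
x_{k+1}=x_k-\eta_k\,\varphi(\nabla f(x_k)+\xi_k).
\end{equation}
For either algorithm, let $\overline x_n=\frac1n\sum_{k=1}^nx_k$.

\subsection{Main Results}
\subsubsection{Averaged Algorithm's Convergence}

\begin{assum}\label{as3}
The following conditions hold.
\begin{enumerate}
\item[(i)] $1/2<\theta<1$.
\item[(ii)] The radii are deterministic, and $\gamma_k=O(k^{-\sigma})$ for some $\sigma>1/2$.
\item[(iii)] $\|\nabla f(x)-H(x-x^*)\|\le K\|x-x^*\|^{1+\lambda}$ for some $\lambda\in(0,1]$ with $\theta(1+\lambda)>1$.
\end{enumerate}
\end{assum}

The proof in~\cite{smirnov} uses (i) through the hypotheses of~\cite{pj}, uses (ii) in the form $\gamma_k=0$, and uses (iii) with $\lambda=1$. For quadratic $f$, condition (iii) is automatic and the radii may be arbitrary.

\begin{teo}\label{main}
Let Assumptions~\ref{as1}--\ref{as3} hold, and let $V$ be given by~\eqref{V}. For every $x_1$ and every $\eta>0$, the vector $\sqrt n(\overline x_n-x^*)$ converges in distribution to
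$$
\mathcal N(0,\kappa^{-2}V)\ \text{ for algorithm~\eqref{order}},\qquad
\mathcal N(0,V)\ \text{ for algorithm~\eqref{nsgd}}.
$$
\end{teo}

In~\cite{smirnov} the limit $\mathcal N(0,V)$ is attributed to algorithm~\eqref{order}. The noise covariance is computed there as $\E\varphi(\xi)\varphi(\xi)^T=\kappa^2I/d$. However, the step direction in~\eqref{order} is $\pm\e_k$, whose second moment is $I/d$. This accounts for the factor $\kappa^{-2}$.

We treat the two algorithms together. Translate so that $x^*=0$, and write $x_{k+1}=x_k-\eta_kv_k$. Since $\|v_k\|\le1$, each $x_k$ is a bounded random vector. Let $\mathcal F_k$ be generated by $(\xi_i,\e_i)_{i<k}$, and let $\E_k$ denote expectation given $\mathcal F_k$. The ideal step at a gradient $g$ is
$$
s_k(g)=\sign\ip{g+\xi_k}{\e_k}\,\e_k\ \text{ for~\eqref{order}},\qquad
s_k(g)=\varphi(g+\xi_k)\ \text{ for~\eqref{nsgd}}.
$$
In both cases its mean is the odd function $\psi(g)=\E\varphi(g+\xi)$. Put
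$$
a=\kappa\alpha(1-1/d),\qquad \rho(x)=\psi(Hx)-aHx,\qquad b_k=\E_kv_k-\psi(Hx_k).
$$
Finally, decrease $\sigma$ if necessary so that $1/2<\sigma\le\theta(1+\lambda)/2$. Fix $\beta\in(0,1)$ with $\beta^2\sigma>1/2$, and set $q=\beta\sigma$. Then
\begin{equation}\label{exponents}
q>\beta q>1/2,\qquad \eta_k^{\beta}\le K\eta_k^{\beta(1+\lambda)/2}\le Kk^{-q}\le K\sqrt{\eta_k}.
\end{equation}

\begin{lem}\label{lemma}
In the setting of Theorem~\ref{main}, both algorithms satisfy Statements~\ref{st1}--\ref{st4}.
\end{lem}

\begin{stat}\label{st1}
We have $\E\|s_k(g)-s_k(g')\|^2\le K\|g-g'\|^\beta$ for all $g,g'$, and
$$
\Prob\big(v_k\ne s_k(\nabla f(x_k))\mid\mathcal F_k\big)\le Kk^{-q}.
$$
\end{stat}

\begin{stat}\label{st2}
We have $\psi(g)=ag+o(\|g\|)$ as $g\to0$, and for all $g,g'$
\begin{align}
\|\psi(g)-\psi(g')\|&\le K\|g-g'\|^\beta(\|g\|+\|g'\|)^{1-\beta},\label{holder}\\
\ip{g-g'}{\psi(g)-\psi(g')}&\ge\delta\|g-g'\|^2\,\mathbf 1\{\|g\|+\|g'\|\le\delta\}.\label{monotone}
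\end{align}
\end{stat}

\begin{stat}\label{st3}
We have $\E\|x_k\|^4\le K\eta_k^2$ and $\|b_k\|_{L^2}\le Kk^{-q}$.
\end{stat}

\begin{stat}\label{st4}
We have $\big\|\sum_{k\le n}\rho(x_k)\big\|_{L^2}=o(\sqrt n)$.
\end{stat}

The theorem follows in a few lines. The sum of the $v_k$ nearly telescopes, so it is $o(\sqrt n)$. By the lemma, the same sum equals $aH\sum x_k+\sum s_k(0)+o(\sqrt n)$, and the vectors $s_k(0)$ are i.i.d.

\subsubsection{Convergence comparison}

The conclusion of~\cite{smirnov} that averaging is at least as good as any tuning of the last iterate survives the correction. For $\eta_k=\eta/k$ and $2\eta aH\succ I$, the last-iterate covariance given in~\cite[Theorem 5.3]{lobanov} is $\frac{\eta^2}{d}(2\eta aH-I)^{-1}$. The averaged covariance is $\kappa^{-2}V=\frac1d(aH)^{-2}$. On an eigenvector of $aH$ with eigenvalue $t$, the difference is
$$
\frac{\eta^2}{d(2\eta t-1)}-\frac1{dt^2}=\frac{(\eta t-1)^2}{dt^2(2\eta t-1)}\ge0.
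$$

\section{Examples}\label{examples}

All examples concern algorithm~\eqref{order} with $d=3$ and satisfy Assumptions~\ref{as1} and~\ref{as2}. In the first four, $\xi$ is uniform on the unit sphere. We write $f_0(x)=\|x\|^2/2$. The claims are verified in Appendix~\ref{verification}.

\begin{exam}[The covariance]\label{ex1}
For $f=f_0$, the mean of the step direction is exactly $x/3$ in the unit ball, and its second moment is $I/3$. The limiting covariance is $3I$, whereas~\eqref{V} equals $3I/4$.
\end{exam}

\begin{exam}[Condition (i)]\label{ex2}
For $f=f_0$, $\eta_k=1/k$ and $x_1\ne0$, the sequence $\sqrt n\,\overline x_n$ is not tight.
\end{exam}

\begin{exam}[Condition (ii)]\label{ex3}
For every constant radius $\gamma>0$ there are $f\in C^\infty$, $x_1$ and $\eta$ for which $\overline x_n$ does not converge to $x^*$ in probability.
\end{exam}

\begin{exam}[Condition (iii)]\label{ex4}
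There is $f\in C^2$ such that, with $\gamma_k=0$, the sequence $\sqrt n(\overline x_n-x^*)$ is not tight for any $\theta\in(1/2,1)$.
\end{exam}

\begin{exam}[The remainder]\label{ex5}
There is a bounded noise for which $\psi(g)-ag$ is not $O(\|g\|^{1+\varepsilon})$ for any $\varepsilon>0$. The argument of~\cite{smirnov} does not cover this noise, but Theorem~\ref{main} does.
\end{exam}

\section{Conclusion}

We have proved the corrected averaging theorem for the stochastic order oracle directly, with spherical symmetry and one inverse moment as the only conditions on the noise. The same proof gives the covariance printed in~\cite{smirnov} for normalized stochastic gradient descent. Two questions are not treated here:
\begin{itemize}
\item how the rate of convergence to the normal law depends on the noise near zero;
\item how slowly the comparison radii may shrink when $f$ has more derivatives.
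\end{itemize}

\appendix
\section{Appendix}\label{proofs}

\subsection{Proof of Lemma~\ref{lemma}}

\subsubsection{Proof of Statement~\ref{st1}}
\begin{proof}
Given $g$, choose a unit vector $\nu\perp g$ and realize $\zeta$ as $\ip{\nu}{\xi}/\|\xi\|$. By spherical symmetry, $\zeta$ is independent of $\|\xi\|$. Moreover,
\begin{equation}\label{lower}
\|g+\xi\|\ge\|\xi\|\,|\zeta|,\qquad \E|\zeta|^{-\beta}<\infty.
\end{equation}
Hence $\E|\ip{g+\xi}{\e}|^{-\beta}=\E|\zeta|^{-\beta}\,\E\|g+\xi\|^{-\beta}\le(\E|\zeta|^{-\beta})^2\alpha^\beta$. Markov's inequality gives, uniformly in $g$,
$$
\Prob\big(|\ip{g+\xi}{\e}|\le t\big)\le Kt^\beta .
$$
So a perturbation of size at most $t$ changes the sign of $\ip{g+\xi}{\e}$ with probability at most $Kt^\beta$.

For algorithm~\eqref{order}, the first claim follows with $t=\|g-g'\|$. The second follows with $t=L\gamma_k$, which bounds the error of the central difference quotient. For algorithm~\eqref{nsgd}, the first claim then follows from~\eqref{mean} and Jensen's inequality, and the second is trivial.
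\end{proof}

\subsubsection{Proof of Statement~\ref{st2}}
\begin{proof}
The triangle inequality gives
\begin{equation}\label{lip}
\|\varphi(z)-\varphi(z')\|\le2\|z-z'\|/\|z\|.
\end{equation}
Thus the difference quotients of $\varphi$ at $\xi$ are dominated by the integrable variable $2/\|\xi\|$. By dominated convergence, $\psi$ is differentiable at zero, with
$$
\psi'(0)=\E\,\frac{\kappa}{\|\xi\|}\Big(I-\frac{\xi\xi^T}{\|\xi\|^2}\Big)=aI.
$$

Let $T=\|\varphi(g+\xi)-\varphi(g'+\xi)\|$. By~\eqref{lip} and~\eqref{lower}, $T\le2\|g-g'\|/(\|\xi\||\zeta|)$. Comparing both terms with $\varphi(\xi)$ gives also $T\le2(\|g\|+\|g'\|)/\|\xi\|$. Therefore
$$
T=T^\beta T^{1-\beta}\le2\|g-g'\|^\beta(\|g\|+\|g'\|)^{1-\beta}\,\|\xi\|^{-1}|\zeta|^{-\beta},
$$
and taking expectations proves~\eqref{holder}.

For~\eqref{monotone}, average $\sign\ip{g+\xi}{\e}\,\e$ over $\xi$ first:
\begin{equation}\label{F}
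\psi(g)=\E\big[F(\ip{g}{\e})\,\e\big],\qquad F(t)=\E\sign(t+\|\xi\|\zeta).
\end{equation}
The function $F$ is nondecreasing. Choose $R>0$ with $\Prob(R\le\|\xi\|\le2R)>0$. The density of $\zeta$ is bounded below on $[-1/2,1/2]$, so the difference quotients of $F$ are at least $\delta$ on $[-R/2,R/2]$. With $t=\ip{g}{\e}$ and $t'=\ip{g'}{\e}$, the left side of~\eqref{monotone} equals $\E(t-t')(F(t)-F(t'))$. Since $\E(t-t')^2=\|g-g'\|^2/d$, the claim follows.
\end{proof}

\subsubsection{Proof of Statement~\ref{st3}}
\begin{proof}
By symmetry, $\psi(g)=h(\|g\|)\,g/\|g\|$ for a scalar function $h$. By~\eqref{monotone}, $h$ is nondecreasing and $h(t)\ge\delta\min(1,t)$. Write $r=\|x_k\|$. We have $\ip{x_k}{\nabla f(x_k)}\ge\mu r^2$ and $\mu r\le\|\nabla f(x_k)\|\le Lr$. Statement~\ref{st1} and~\eqref{exponents} then give
$$
\ip{x_k}{\E_kv_k}\ge\delta r\min(1,r)-Kr\sqrt{\eta_k}.
$$

Let $W(x)=\|x\|^4\exp\|x\|$. Then $\nabla W(x_k)=(4r^2+r^3)e^rx_k$. Within distance $\eta_k$ of $x_k$, the Hessian of $W$ has norm at most $K(r^2+r^4+\eta_k^2)e^r$. Since $(4r^3+r^4)\min(1,r)\ge r^4$, Taylor's formula yields
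$$
\E_kW(x_{k+1})\le(1-3\delta\eta_k)W(x_k)+K\eta_ke^r\big[\sqrt{\eta_k}\,(r^3+r^4)+\eta_kr^2+\eta_k^3\big].
$$
Fix a large constant $A$, and let $k$ be large. If $r\ge A\sqrt{\eta_k}$, the last term is at most $\delta\eta_kW(x_k)$. If $r<A\sqrt{\eta_k}$, it is at most $K\eta_k^3$. Hence
$$
\E W(x_{k+1})\le(1-2\delta\eta_k)\,\E W(x_k)+K\eta_k^3 .
$$
Because $\theta<1$, we have $\eta_{k+1}^2\ge(1-2/k)\eta_k^2\ge(1-\delta\eta_k)\eta_k^2$ for large $k$. So, for any $B\ge K/\delta$, the bound $\E W(x_k)\le B\eta_k^2$ passes from $k$ to $k+1$. Choosing $B$ to cover the initial indices proves the first claim.

By Statement~\ref{st1}, inequality~\eqref{holder} and Assumption~\ref{as3}(iii),
$$
\|b_k\|\le Kk^{-q}+\|\psi(\nabla f(x_k))-\psi(Hx_k)\|\le Kk^{-q}+K\|x_k\|^{1+\beta\lambda}.
$$
Since $\beta(1+\lambda)\le1+\beta\lambda\le2$, the second claim follows from the first and~\eqref{exponents}.
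\end{proof}

\subsubsection{Proof of Statement~\ref{st4}}

Under the quadratic bound $\|\rho(x)\|\le K\|x\|^2$ asserted in~\cite{smirnov}, this statement would be immediate, since $\sum_{k\le n}\eta_k=o(\sqrt n)$. The following argument is needed only to cover every noise with $\alpha<\infty$.

\begin{proof}
Write $\rho_k=\rho(x_k)$. By Statement~\ref{st2}, for every $\varepsilon>0$ we have $\|\rho(x)\|\le\varepsilon\|x\|+K_\varepsilon\|x\|^2$. Statement~\ref{st3} therefore gives
\begin{equation}\label{small}
\|\rho_k\|_{L^2}=o(\sqrt{\eta_k}).
\end{equation}

\emph{1. Reversing the noise.} Let $k$ be large and $k/2\le j\le k$. Let $(y_i)$ be the run obtained by replacing $\xi_i$ with $-\xi_i$ for all $i\ge j$. Then $y_j=x_j$, and the two runs have the same law given $\mathcal F_j$. Statements~\ref{st1} and~\ref{st3} apply to the new run, whose steps and errors we denote by $v_i'$ and $b_i'$. For $i\ge j$, its ideal step is $-s_i(-\nabla f(y_i))$.

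We show that $D_i=x_i+y_i$ becomes small. Put $u_i=\E\ip{HD_i}{D_i}$. Inequality~\eqref{monotone} implies, for all $g,g'$,
$$
\ip{g-g'}{\psi(g)-\psi(g')}\ge\delta\|g-g'\|^2-K(\|g\|+\|g'\|)^4 .
$$
We have $\E_i(v_i+v_i')=\psi(Hx_i)-\psi(-Hy_i)+b_i+b_i'$. Taking $g=Hx_i$, $g'=-Hy_i$ and using Statement~\ref{st3}, we get
$$
\E\ip{HD_i}{v_i+v_i'}\ge\delta u_i-K\eta_i^2-Ki^{-q}\sqrt{u_i}.
$$
For $i\ge j$, Statement~\ref{st1} gives
$$
\E\|v_i+v_i'\|^2\le Ki^{-q}+K\E\|\nabla f(x_i)+\nabla f(y_i)\|^\beta\le Ki^{-q}+Ku_i^{\beta/2},
$$
where the second inequality uses Assumption~\ref{as3}(iii), Statement~\ref{st3} and~\eqref{exponents}. Now expand $D_{i+1}=D_i-\eta_i(v_i+v_i')$. Since $\eta_i\le Ki^{-q}$,
\begin{align*}
u_{i+1}&\le(1-2\delta\eta_i)u_i+K\eta_i\big(i^{-2q}+i^{-q}\sqrt{u_i}+\eta_iu_i^{\beta/2}\big)\\
&\le(1-\delta\eta_i)u_i+K\eta_ii^{-2q}.
\end{align*}
The last step is Young's inequality, together with $\eta_i^{2/(2-\beta)}\le K\eta_i^{2\beta}\le Ki^{-2q}$. For $j\le i\le k$ we have $i\ge k/2$ and $\eta_k\le\eta_i\le2\eta_k$. Iterating from $u_j\le K\eta_k$ gives
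$$
u_k\le K\eta_ke^{-\delta(k-j)\eta_k}+Kk^{-2q}.
$$

The function $\rho$ is odd, so $2\E_j\rho_k=\E_j[\rho(x_k)-\rho(-y_k)]$. It also satisfies~\eqref{holder}, because $\psi$ and linear maps do. By the inequalities of Jensen and H\"older,
\begin{equation}\label{decay}
\|\E_j\rho_k\|_{L^2}\le Ku_k^{\beta/2}\eta_k^{(1-\beta)/2}\le K\sqrt{\eta_k}\,e^{-\delta(k-j)\eta_k}+Kk^{-\beta q}.
\end{equation}

\emph{2. Summing.} Let $S_k=\sum_{j\le k}\rho_j$ and $M_n=\max_{k\le n}\|S_k\|_{L^2}$. For large $k$, put $l=k-\lceil k^{(1+\theta)/2}\rceil\ge k/2$. Since $\beta q>1/2$ and $(k-l)\eta_k\ge\eta k^{(1-\theta)/2}$, inequality~\eqref{decay} gives
$$
\|\E_l\rho_k\|_{L^2}=o(k^{-1/2}),\qquad \sum_{l<j\le k}\|\E_j\rho_k\|_{L^2}\le K\eta_k^{-1/2}.
$$
By the Cauchy--Schwarz inequality and~\eqref{small},
$$
\E\ip{S_k}{\rho_k}=\E\ip{S_l}{\E_l\rho_k}+\sum_{l<j\le k}\E\ip{\rho_j}{\E_j\rho_k}\le M_k\,o(k^{-1/2})+o(1).
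$$
Summing the inequalities $\|S_k\|^2-\|S_{k-1}\|^2\le2\ip{S_k}{\rho_k}$, we obtain $M_n^2\le M_n\,o(\sqrt n)+o(n)$. Hence $M_n=o(\sqrt n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{mainproof}
\begin{proof}
Define $m_k=v_k-s_k(0)-\E_kv_k$, so that
\begin{equation}\label{split}
v_k=aHx_k+s_k(0)+m_k+b_k+\rho(x_k).
\end{equation}
We sum this identity over $k\le n$ and estimate the terms in $L^2$.

By Statements~\ref{st3} and~\ref{st4}, the sums of $b_k$ and of $\rho(x_k)$ are $o(\sqrt n)$. Since $\E_ks_k(0)=0$, the $m_k$ are martingale differences and hence orthogonal. By Statements~\ref{st1} and~\ref{st3},
$$
\E\|m_k\|^2\le\E\|v_k-s_k(0)\|^2\le Kk^{-q}+K\E\|x_k\|^\beta\to0,
$$
so their sum is also $o(\sqrt n)$. On the left side, summation by parts gives
$$
\sum_{k=1}^nv_k=\sum_{k=1}^n\frac{x_k-x_{k+1}}{\eta_k}
=\frac{x_1}{\eta_1}-\frac{x_{n+1}}{\eta_n}+\sum_{k=2}^n\Big(\frac1{\eta_k}-\frac1{\eta_{k-1}}\Big)x_k .
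$$
As $\|x_k\|_{L^2}\le Kk^{-\theta/2}$, this has norm at most $Kn^{\theta/2}+K\sum_{k\le n}k^{\theta/2-1}=o(\sqrt n)$. Therefore
$$
\sqrt n\,\overline x_n+(aH)^{-1}\frac1{\sqrt n}\sum_{k=1}^ns_k(0)\to0\quad\text{in }L^2 .
$$

The vectors $s_k(0)$ are i.i.d., bounded and centered. Their covariance $\Sigma$ is $I/d$ for algorithm~\eqref{order} and $\kappa^2I/d$ for algorithm~\eqref{nsgd}. By the classical central limit theorem, $n^{-1/2}\sum_{k\le n}s_k(0)$ converges in distribution to $\mathcal N(0,\Sigma)$. Thus $\sqrt n\,\overline x_n$ converges in distribution to $\mathcal N(0,(aH)^{-1}\Sigma(aH)^{-1})$. It remains to note that $\frac{\kappa^2}{d}(aH)^{-2}=V$.
\end{proof}

\subsection{Verification of the examples}\label{verification}

\paragraph{Example~\ref{ex1}.} For $d=3$ the variable $\zeta$ is uniform on $[-1,1]$, so $\kappa=1/2$ and $a=\alpha/3$. If $\|\xi\|=1$, then $F(t)=\max(-1,\min(1,t))$. By~\eqref{F} and symmetry,
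\begin{equation}\label{model}
\psi(g)=\tau(g)\,g,\qquad 0\le\tau(g)\le1/3,\qquad \tau(g)=1/3\ \text{ for }\|g\|\le1.
\end{equation}
Here $V=3I/4$, and Theorem~\ref{main} gives the covariance $\kappa^{-2}V=3I$.

\paragraph{Example~\ref{ex2}.} Put $\pi_k=\prod_{i<k}(1-\tau(x_i)/i)\ge\delta k^{-1/3}$. By~\eqref{model}, $x_k/\pi_k$ is a martingale with increments $O(k^{-2/3})$. It converges almost surely and in $L^2$ to a limit with mean $x_1\ne0$. So, with positive probability, $\liminf k^{1/3}\ip{x_k}{x_1}>0$. On this event $\sqrt n\,\|\overline x_n\|\to\infty$.

\paragraph{Example~\ref{ex3}.} Run the algorithm on $f_0$ from $x_1=0$. By~\eqref{model}, $\|x_k\|^2+\sum_{i\ge k}\eta_i^2$ is a nonnegative supermartingale. For small $\eta$, the maximal inequality shows that with positive probability all iterates stay in the ball $\|x\|<\gamma/2$. All query points then lie outside this ball. Let $f=f_0+\varepsilon\chi$, where $\varepsilon$ is small and $\chi$ is smooth, supported in the ball, and has $\nabla\chi(0)\ne0$. On the event above, the runs for $f$ and $f_0$ coincide. The averages for $f_0$ tend to $0$ in probability, but $0$ does not minimize $f$.

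The same argument applies to the radius $\|\nabla f(x_k,\xi_k)\|/(\sqrt dL)$ considered in~\cite{smirnov}, which is bounded below while $x_k$ stays near $0$.

\paragraph{Example~\ref{ex4}.} Let $w$ be an even $C^1$ function, nondecreasing on $[0,\infty)$, with $|w'|\le1/2$ and $w(t)=|t|/\log(1/|t|)$ near $0$. Put $f(x)=f_0(x)+\int_0^{x^{(1)}}w$, where $x^{(1)}$ is the first coordinate, and write $t_k=x_k^{(1)}$.

The bound $\E\|x_k\|^4\le K\eta_k^2$ did not use condition (iii). By~\eqref{model}, $\E_kv_k=\nabla f(x_k)/3+O(\|x_k\|^2)$. The summation in Appendix~\ref{mainproof} therefore shows that $n^{-1/2}\sum_{k\le n}(t_k+w(t_k))$ is bounded in $L^2$.

On the other hand, \eqref{model} gives $\E t_{k+1}^2\ge(1-\eta_k)\E t_k^2+\eta_k^2/3$. By induction, $\E t_k^2\ge\delta\eta_k$ for large $k$. The fourth moment bound and the Paley--Zygmund inequality give $\Prob(|t_k|\ge\delta\sqrt{\eta_k})\ge\delta$. Hence, with probability bounded away from zero, at least $\delta n$ indices $k\le n$ satisfy $|t_k|\ge\delta\sqrt{\eta_n}$. In that case
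$$
n^{-1/2}\sum_{k\le n}w(t_k)\ge\delta\,n^{(1-\theta)/2}/\log n\to\infty .
$$
So $n^{-1/2}\sum_{k\le n}t_k$ is not tight.

\paragraph{Example~\ref{ex5}.} Let $\|\xi\|$ have density proportional to $1/\log^2r$ on $(0,1/2)$. Then $\alpha<\infty$, and for small $t>0$
$$
\alpha t-F(t)=\E\big(t/\|\xi\|-1\big)_+\ge\Prob(\|\xi\|\le t/2)\ge\delta t/\log^2t .
$$
By~\eqref{F}, $\ip{g}{ag-\psi(g)}\ge\delta\|g\|^2/\log^2\|g\|$ for small $g$, which proves the claim.

\end{document}
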